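# Partitioning Graphs into Bounded Cliques When Only the Ranking of the Nodes Is Known

Claude

*Autonomous unpublished manuscript*

*Key words:* clique partitioning, cardinality constraint, submodular functions, ordinal algorithms, stable committees

## 1. Introduction

We ask how well a graph can be partitioned into cliques of at most $B$ nodes when the cost function is hidden and only the ranking of the nodes by their individual costs is known. The costs are submodular and satisfy the exchange properties stated below. We show that every ranked graph has one partition that is within a factor $O(\sqrt{\log B})$ of optimal for all such functions at once. On perfect graphs it can be computed in polynomial time. On chordal and circular arc graphs the factor drops to $O(\log\log B)$. The second bound is tight, and the first is tight up to a factor $O(\sqrt{\log\log B})$.

To be precise, let $G$ be a graph on $V=[n]=\{1,\dots,n\}$, where the numbering is the ranking. A function $f:2^V\to\mathbb R_{\ge0}$ is *admissible* if it is non-decreasing and submodular, satisfies $f(\emptyset)=0$ and $f(1)\ge\dots\ge f(n)$, and has the following properties. Whenever $f(A)\ge f(A')$ and $u,v\notin A\cup A'$,

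$$f(A+u)-f(A)\le f(A'+u)-f(A'),\tag{E0}$$
$$f(A+u)+f(A'+v)\le f(A+v)+f(A'+u)\quad\text{if } f(u)\ge f(v),\tag{E1}$$
$$f(A+u)\ge f(A'+u).\tag{E2}$$

Properties (E1) and (E2) are due to Correa, Megow, Raman and Suchan [3]; see also [2]. Property (E0) is the value-polymatroidal inequality of Gijswijt, Jost and Queyranne [7]. It is also used in [3], and we make it part of the definition. For non-increasing node weights $w\ge 0$, examples are the maximum weight and $g(w(S))$ with $g$ concave, strictly increasing and $g(0)=0$. The choice $g(x)=1-e^{-x}$ gives the *probabilistic* costs.

For a partition $P$ let $f(P)=\sum_{K\in P}f(K)$. Let $\mathsf{Opt}(G,f,B)$ be the minimum of $f(P)$ over partitions into cliques of size at most $B$. Such a partition has *distortion* at most $D$ if $f(P)\le D\cdot\mathsf{Opt}(G,f,B)$ for every admissible $f$.

Our question comes from Algorithm PartK of [3], which solves the problem on complete graphs by cutting the ranking into blocks of size $B$. It uses nothing about $f$ except the ranking, so its output has distortion 1. Without the ranking no partition guarantees a factor below $B$, even on the complete graph with $B^2$ nodes: use the maximum weight, with weight one on a single node in each of $B$ parts and zero elsewhere. The table shows what the ranking is worth on other graphs. No bound depends on $n$.

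| Graph class | Upper bound | Lower bound |
|---|---|---|
| complete [3] | $1$ | $1$ |
| proper interval | $O(1)$ | $1$ |
| interval, chordal, circular arc | $O(\log\log B)$ | $\Omega(\log\log B)$ |
| cographs, perfect, all graphs | $O(\sqrt{\log B})$ | $\Omega(\sqrt{\log B/\log\log B})$ |

The lower bounds hold even for randomized algorithms and probabilistic costs. For arbitrary graphs the upper bound is an existence result. It cannot be attained in polynomial time unless $\mathcal P=\mathcal{NP}$, since the problem contains clique cover [15].

Earlier approximation algorithms for this problem use numerical information. Given an oracle for $f$, the case $B=\infty$ is polynomial on interval and circular arc graphs [7], and this yields a factor 2 for every $B$ [3]. The closest work to ours is by Fukunaga, Halldórsson and Nagamochi [5]. Given the weights $w$, they find one partition of a perfect graph that is within a constant factor of optimal for all monotone concave functions of $w(S)$, with $B=\infty$. Our lower bounds show that neither constant factor survives when only the ranking is known. At the other extreme, universal set cover has no information about the elements, and its ratio is $\sqrt n$ up to logarithmic factors [11].

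Ordinal algorithms have been studied for scheduling [13] and for graph problems with ranked edges [1, 10], and the term distortion comes from voting [14]. We know of no ordinal result for clique costs beyond complete graphs. Our main external tool also comes from voting: the approximately stable committees of Jiang, Munagala and Wang [12]. We take the doubling of the number of cliques from [5].

## 2. Our Results

We assume $B\ge2$, and for the upper bounds $B\le n$. Hidden constants are absolute, asymptotic upper bounds are read as at least 1, and $\log$ has base 2.

### 2.1 Reduction to a covering property

We first remove the costs from the problem. Let $\rho\ge2$ be an integer. A partition $P$ of $G$ into cliques of any size is *$\rho$-dominant* if the following holds. For every $k\ge1$ and every union $Y$ of at most $k$ cliques of size at most $B$, there is a union $Z$ of at most $\rho k$ parts of $P$ with

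$$|[i]\setminus Z|\le\rho\,\bigl(k+|[i]\setminus Y|\bigr)\qquad\text{for all } i.\tag{1}$$

It suffices to check $k\le n$. It also suffices to check prefixes with $|[i]\setminus Y|<kB$, because otherwise $i\le 2|[i]\setminus Y|$.

As in [3], we enforce the size bound at the very end.

**Lemma 2.1.** Let $P$ be $\rho$-dominant. Cutting every part, in rank order, into blocks of size $B$ (the last may be smaller) gives a $(\rho+2)$-dominant partition.

*Proof.* Given $Y$, take $Z$ as in (1) and keep the blocks inside $Z$ that contain a node $v\le2kB$. There are at most $\rho k+2k$ of them. For $i\le2kB$ the left side of (1) is unchanged. For $i>2kB$ we have $i\le2|[i]\setminus Y|$. ∎

**Lemma 2.2.** If $P$ is $\rho$-dominant, then $f(P)\le22\rho\,\mathsf{Opt}(G,f,B)$ for every admissible $f$.

The proof plays the role of the usual decomposition of a concave cost into rent-or-buy functions [8]. Property (E1) ensures that every term respects the ranking.

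*Proof.* Let $Q_1,Q_2,\dots$ be the cliques of an optimal solution in non-increasing order of cost, followed by empty sets. For $t\ge0$ put $X_t=\bigcup_{j>2^{t+1}}Q_j$. Apply (1) with $k=2^{t+1}$ and $Y=V\setminus X_t$, and add to $Z$ the parts containing the first $\rho k$ nodes outside $Z$. This gives a union $Z_t$ of at most $4\rho2^t$ parts. The set $R_t=V\setminus(Z_0\cup\dots\cup Z_t)$ satisfies

$$|R_t\cap[i]|\le\rho\,|X_t\cap[i]|\qquad\text{for all } i.\tag{2}$$

In particular, $R_t$ is empty for large $t$. The parts in $Z_0$ cost at most $4\rho f(V)\le4\rho\,\mathsf{Opt}$ in total. Every other part lies in a *layer* $R_t\setminus R_{t+1}$, and layer $t$ has at most $8\rho2^t$ parts.

Fix $\varepsilon\in\{0,1\}$ and put $A_t=Q_{2^{t+1}-\varepsilon}$ and $A^\varepsilon=\bigcup_tA_t$. For $v\notin A_t$ let $d_t(v)=f(A_t+v)-f(A_t)$. Let $\delta_0=d_0$, and for $t\ge1$ let $\delta_t=d_t-d_{t-1}$, defined outside $A_t\cup A_{t-1}$.

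Each $\delta_t$ is non-negative and non-increasing in $v$. For $t\ge1$ these claims are (E0) and (E1). For $t=0$, apply (E2) repeatedly to get $f(A_0+u)\ge f(A_0+v)$ for $u<v$. Both $R_t\setminus A^\varepsilon$ and $X_t$ lie in the domain of $\delta_t$. Applying (2) to the superlevel sets of $\delta_t$ therefore gives

$$\sum_{v\in R_t\setminus A^\varepsilon}\delta_t(v)\le\rho\sum_{v\in X_t}\delta_t(v).\tag{3}$$

For a part $K$ in layer $t$, monotonicity and submodularity give $f(K\setminus A^\varepsilon)\le f(A_t)+\sum_{v\in K\setminus A^\varepsilon}d_t(v)$. Write $d_t=\delta_0+\dots+\delta_t$, sum over all layers and use (3):

$$\sum_{K\subseteq R_0}f(K\setminus A^\varepsilon)\le8\rho\sum_t2^tf(A_t)+\rho\sum_t\sum_{v\in X_t}\delta_t(v).$$

The first sum on the right is at most $\mathsf{Opt}$, since $f(A_t)\le f(Q_j)$ for $2^t\le j<2^{t+1}$. In the second, a clique $Q_j$ with $j\ge3$ contributes $\sum_{v\in Q_j}d_t(v)$, where $t$ is largest with $2^{t+1}<j$. Every subset of $Q_j$ costs at most $f(A_t)$. Adding the nodes of $Q_j$ one at a time and using (E0) thus bounds this contribution by $f(Q_j)$. Hence the right side is at most $9\rho\,\mathsf{Opt}$.

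Finally, $A^0$ and $A^1$ are disjoint, so $f(K)\le f(K\setminus A^0)+f(K\setminus A^1)$. The total is at most $(4+9+9)\rho\,\mathsf{Opt}$. ∎

Both of our algorithms use integer parameters $M,m\ge2$. The *scales* are $h=1,2,4,\dots$, up to the first power of two that is at least $n$. The *levels* are $l=1,\dots,m$. The *reach* of a set $Y$ is

$$y_{h,l}(Y)=\max\{\,i\in\{0,\dots,n\}:\ |[i]\setminus Y|\le hM^l\,\}.$$

It is non-decreasing in $l$ and in $Y$.

**Lemma 2.3.** For every scale $h$ and level $l$ there are a position $p_{h,l}$ and a union $F_{h,l}$ of at most $2h$ cliques such that

- $|[p_{h,l}]\setminus F_{h,l}|\le2hM^l$;
- $p_{h,l}$ is non-decreasing in $l$;
- $p_{h,l}\ge y_{h,l}(Y)$ for every union $Y$ of at most $h$ cliques.

If $G$ is perfect, they can be computed in time polynomial in $n$, $m$ and $\log M$.

*Proof.* For existence, take a union of at most $h$ cliques with maximum reach, and let $p_{h,l}$ be that reach.

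Now let $G$ be perfect and fix $h$. For $b\in\{0,\dots,n\}^m$, let $c(b)$ be the least $\kappa$ for which some $x\in[0,1]^V$ satisfies

$$x(S)\le\kappa\ \text{ for all stable sets } S,\qquad\sum_{v\le b_l}(1-x_v)\le hM^l\ \text{ for all } l.\tag{4}$$

Maximum weight stable sets and minimum clique covers of perfect graphs can be found in polynomial time, so the ellipsoid method solves (4) [9]. Two facts follow.

(a) If $Y$ is a union of at most $k$ cliques and $y_{h,l}(Y)\ge b_l$ for all $l$, then $c(b)\le k$. To see this, take the indicator vector of $Y$.

(b) For an optimal $x$, the set $\{v:x_v\ge1/2\}$ contains no stable set larger than $2c(b)$. It is therefore a union of at most $2c(b)$ cliques. It omits at most $2hM^l$ nodes of $[b_l]$ for every $l$.

Let $p_{h,l}$ be the largest $i$ such that the vector with $i$ in coordinate $l$ and zeros elsewhere has $c$-value at most $h$. Obtain $F_{h,l}$ from (b). ∎

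### 2.2 Distortion $O(\log\log B)$ for chordal and circular arc graphs

A chordal graph is the intersection graph of subtrees $T_v$ of a tree $T$ [6]. Such a model can be found in polynomial time, and the subtrees of any clique have a common point. We order the points of $T$ and assign each subtree to its first point, as in online hitting set algorithms [4]. The gain comes from biasing this order towards the sets $F_{h,l}$.

Let $M=2$ and $m=\lceil\log B\rceil+1$. For each scale $h$, choose a common point for each of the cliques forming $F_{h,1},\dots,F_{h,m}$. These points form a set $H_h$ of size at most $2hm$. Give a point $z$ the *mass* $\sum_{h:\,z\in H_h}h^{-2}$. The total mass is at most $4m$. A *centroid* of a tree is a point whose deletion leaves pieces of at most half the mass.

**Algorithm PartTree**

(i) For $d=1,2,\dots$, as long as $\theta_d=4m/2^d\ge1/(8n^2)$, perform the following round. In each current component of $T$ of mass greater than $\theta_d$, delete a centroid $z$. The unassigned nodes $v$ with $z\in T_v$ form a new part.

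(ii) Make each remaining node a part.

(iii) Cut all parts into blocks as in Lemma 2.1.

**Theorem 2.4.** On chordal graphs, PartTree runs in polynomial time and has distortion $O(\log\log B)$.

*Proof.* The running time follows from Lemma 2.3. By Lemmas 2.1 and 2.2, it suffices to show that the partition after step (ii) is $O(\log m)$-dominant.

By induction, all components have mass at most $\theta_d$ after round $d$. The subtree of an unassigned node always lies inside one component.

Round $d$ creates at most $8m/\sqrt{\theta_d}$ parts. Indeed, put $g=1/\sqrt{\theta_d}$. At most $4mg$ points belong to some $H_h$ with $h\le g$. All other points together have mass at most $4m/g$. So at most $4m/(g\theta_d)=4mg$ further components have mass above $\theta_d$.

Let $Y$ be a union of at most $k\le n$ cliques of size at most $B$, and mark a common point of each. Call round $d$ *early* if $\theta_d\ge(m/k)^2$, and *middle* if $1/(8k^2)\le\theta_d<(m/k)^2$. Let $Z$ consist of all parts created in early rounds, together with the parts created in middle rounds in components containing a marked point. The early rounds contribute at most $8k/(1-2^{-1/2})\le28k$ parts. There are at most $2\log m+4$ middle rounds, and each contributes at most $k$ parts.

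A node of $Y$ that is assigned in an early or middle round lies in $Z$, because its subtree contains a marked point. Let $h$ be the scale with $k\le h<2k$. After the middle rounds, every component has mass below $1/(4k^2)<h^{-2}$, so all of $H_h$ has been deleted. Hence $Y\setminus Z$ is disjoint from every $F_{h,l}$.

Fix $i$ with $u=|[i]\setminus Y|<kB$. Let $l$ be the least level with $h2^l\ge u$; it exists because $h2^m\ge kB$. Then $h2^l\le2(u+2k)$ and $i\le y_{h,l}(Y)\le p_{h,l}$. Therefore

$$|[i]\setminus Z|\le u+|[p_{h,l}]\setminus F_{h,l}|\le u+4(u+2k)\le8(u+k).\qquad∎$$

**Corollary 2.5.** Given an intersection model, distortion $O(\log\log B)$ is attainable in polynomial time on circular arc graphs, and distortion $O(1)$ on proper interval graphs.

*Proof.* In a circular arc graph, make the arcs through one point a part, and partition the remaining interval graph by steps (i) and (ii). Including the extra part in every $Z$ raises $\rho$ by one.

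In a proper interval graph, sort the intervals by left endpoint and cut this order greedily into maximal runs that are cliques. If two intervals meet, they form a clique with all intervals between them. By maximality of the runs, every clique therefore meets at most two runs, and the partition is 2-dominant.

In both cases, finish with Lemmas 2.1 and 2.2. ∎

### 2.3 Distortion $O(\sqrt{\log B})$ for general graphs

Without a tree, different levels may call for unrelated cliques. We treat the levels as voters and let them elect a common set of cliques. The following result is [12, Theorems 1 and 2].

**Theorem (Jiang, Munagala and Wang).** Consider finitely many candidates with positive weights and a budget $W>0$. Each of $m$ voters has a weak order on the committees (sets of candidates) and weakly prefers every committee to its subsets.

1. There is a committee of weight at most $W$ such that any committee of weight $w>0$ is strictly preferred to it by at most $32wm/W$ voters.
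2. There is a random committee of weight at most $W$ such that any committee of weight $w>0$ is strictly preferred to it by at most $2wm/W$ voters in expectation.

Set

$$L=\log B,\qquad M=\max\{2,\lceil L^{1/4}\rceil\},\qquad m=4+\lceil2\log_MB\rceil,\qquad r=\lceil\sqrt L\,\rceil.$$

Then $M^{m/2}\ge\max\{m,B\}$, so $M^m\ge mB$. The number $\lambda=\log m+2$ is $O(\log M)$, so $\lambda m=O(L)$ and $\lambda M=O(\sqrt L)$.

For every scale $h$ we need positions $a_{h,1},\dots,a_{h,m}$ and a union $U_h$ of at most $8rh$ cliques with two properties.

**(U1)** $|[a_{h,l}]\setminus U_h|\le2hM^l$ for every level $l$.

**(U2)** For every $k$ and every union $Y$ of at most $k$ cliques, at most $32km/(rh)$ levels satisfy $y_{h,l}(Y)>a_{h,l}$.

They exist in every graph. Apply part 1 of the theorem with the cliques as candidates of weight one and $W=rh$. Voter $l$ ranks a committee by the reach $y_{h,l}$ of its union. Let $U_h$ be the union of the resulting committee, and put $a_{h,l}=y_{h,l}(U_h)$.

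**Algorithm PartVote**

(i) For each scale $h$ in increasing order, do the following.

- Form at most $8rh$ parts from the unassigned nodes of $U_h$.
- For $l=m,m-1,\dots,1$, perform *step $(h,l)$*: form at most $2h$ parts from the unassigned nodes $v\in F_{h,l}$ with $a_{h,l}<v\le p_{h,l}$.

(ii) Make each remaining node a part.

(iii) Cut all parts into blocks as in Lemma 2.1.

**Theorem 2.6.** On every graph, the output of PartVote has distortion $O(\sqrt{\log B})$.

*Proof.* We show that the partition after step (ii) is $O(\sqrt L)$-dominant. Let $Y$ be a union of at most $k\le n$ cliques of size at most $B$, and let $h^*$ be the scale with $k\le h^*<2k$. Call a scale $h$ *small* if $h\le k/m$, and *middle* if $k/m<h\le h^*$. There are at most $\lambda$ middle scales, and $h^*$ is one of them. Call level $l$ *lost* at scale $h$ if $y_{h,l}(Y)>a_{h,l}$.

Let $Z$ be the union of the following parts:

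- those formed from $U_h$ for $h\le h^*$, of which there are at most $32rk$;
- those formed in steps $(h,l)$ with $h$ small, of which there are at most $4k$;
- those formed in steps $(h,l)$ with $h$ middle and $l$ lost at $h$, of which there are at most $64\lambda km/r$ by (U2).

In total these are $O(k\sqrt L)$ parts.

Fix $i$ with $u=|[i]\setminus Y|<kB$. For a middle scale $h$ we have $hM^m\ge kB>u$. Let $s=s(h)$ be the least level with $hM^s\ge u$. Then

$$i\le y_{h,s}(Y)\qquad\text{and}\qquad hM^s\le M(u+2k).$$

Define

$$E_h=\bigl([a_{h,s}]\setminus U_h\bigr)\cup\bigl([p_{h,s}]\setminus F_{h,s}\bigr).$$

By (U1) and Lemma 2.3, $|E_h|\le4M(u+2k)$. Moreover:

> (∗) A node $v\le p_{h,s}$ that is still unassigned after step $(h,s)$ lies in $E_h$.

Indeed, such a node is not in $U_h$. Either $v\le a_{h,s}$, or step $(h,s)$ skipped it because $v\notin F_{h,s}$.

We claim that every $v\in[i]\setminus Z$ lies in $E_h$ for some middle scale $h$. There are two cases.

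Suppose first that $v$ is unassigned at the end of scale $h^*$. With $s=s(h^*)$ we have $v\le y_{h^*,s}(Y)\le p_{h^*,s}$, so (∗) applies.

Otherwise, by the choice of $Z$, the node $v$ was assigned in a step $(h,l)$ with $h$ middle and $l$ not lost. With $s=s(h)$,

$$y_{h,l}(Y)\le a_{h,l}<v\le i\le y_{h,s}(Y).$$

This forces $l<s$. So step $(h,s)$ came before step $(h,l)$, and $v\le p_{h,l}\le p_{h,s}$. Again (∗) applies.

Consequently $|[i]\setminus Z|\le4\lambda M(u+2k)=O(\sqrt L)\,(u+k)$. Lemmas 2.1 and 2.2 complete the proof. ∎

This argument uses only that single nodes and subsets of cliques are cliques. The existence statement therefore holds for partitions into members of any downward closed family that contains all singletons.

### 2.4 Polynomial time for perfect graphs

It remains to compute the sets $U_h$. There are few voters, but exponentially many candidates. We search for the positions $a_{h,l}$ directly, by a multiplicative weights method of the kind used in noisy binary search.

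Let $G$ be perfect, fix $h$, put $W=rh$, and let $c$ be defined by (4). For a set $I$ of levels, let $b^I$ agree with $b$ on $I$ and be zero elsewhere. The function $c$ is monotone. It is also subadditive under coordinatewise maxima, as one sees by taking the maximum of two solutions of (4).

We also need a fractional form of subadditivity. If $\alpha_I\ge0$ and $\sum_{I\ni l}\alpha_I\ge1$ for all $l$, then

$$c(a)\le\sum_I\alpha_I\,c(a^I).$$

To see this, let $x^I$ be optimal for $a^I$ and put $x=\min\{1,\sum_I\alpha_Ix^I\}$. For each $l$, the vector $x$ dominates a convex combination of the $x^I$ with $l\in I$, so it satisfies the constraint of level $l$. By linear programming duality there are *prices* $\pi\in\mathbb R^m_{\ge0}$ with

$$\pi(I)\le c(a^I)\ \text{ for all } I,\qquad\pi([m])\ge c(a).\tag{5}$$

Since $2^m=O(B^2)$, they can be computed in polynomial time.

**Algorithm Median**

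Start with weights $\omega_l(i)=1$ for all levels $l$ and all $i\in\{0,\dots,n\}$. Repeat the following.

(i) Choose each $a_l$ so that both $\{i\le a_l\}$ and $\{i\ge a_l\}$ carry at least half of the weight $\omega_l$.

(ii) If $c(a)>4W$, take $\pi$ as in (5). Put $q=\pi/\pi([m])$ and $D_l=\{i\ge a_l\}$.

(iii) Otherwise, look for a non-empty $I$ with $a_l<n$ for all $l\in I$ and $c((a+\mathbf 1)^I)<|I|W/(8m)$. If there is none, return $a$. If there is one, let $q$ be the uniform distribution on $I$ and put $D_l=\{i\le a_l\}$.

(iv) Multiply $\omega_l(i)$ by $1-q_l/2$ for all $l$ and all $i\in D_l$.

**Theorem 2.7.** On perfect graphs, a partition of distortion $O(\sqrt{\log B})$ can be computed in polynomial time.

*Proof.* Suppose Median returns $a$, and put $a_{h,l}=a_l$. Since $c(a)\le4W$, fact (b) in the proof of Lemma 2.3 gives a union $U_h$ of at most $8rh$ cliques satisfying (U1). Let $Y$ be a union of at most $k$ cliques, and let $I$ be the set of levels with $y_{h,l}(Y)>a_l$. Fact (a) gives $c((a+\mathbf 1)^I)\le k$. As the algorithm stopped, $|I|\le8km/W$, which proves (U2).

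Each iteration takes polynomial time, so it remains to bound their number. Let $b^0_l=\min\{n,hM^l\}$. Then $c(b)=0$ exactly when $b\le b^0$. Apply part 2 of the theorem of [12], taking as candidates the vectors $b$ with $c(b)>0$, with weights $c(b)$. To a committee associate the coordinatewise maximum of $b^0$ and its members. Voter $l$ ranks committees by coordinate $l$ of this vector. We obtain a random vector $\beta$ with

$$c(\beta)\le W\qquad\text{and}\qquad\sum_l\Pr[\beta_l<b_l]\le2c(b)m/W\ \text{ for all } b.$$

It is used only in the analysis.

In every iteration that reaches step (iv),

$$\sum_lq_l\Pr[\beta_l\in D_l]\le1/4.\tag{6}$$

In case (ii), the set $I=\{l:\beta_l\ge a_l\}$ satisfies $\pi(I)\le c(a^I)\le c(\beta)\le W$, whereas $\pi([m])>4W$. In case (iii), use the second property of $\beta$ with $b=(a+\mathbf 1)^I$.

Now consider

$$\Phi=\sum_l\mathbb E\,\ln\frac{\sum_i\omega_l(i)}{\omega_l(\beta_l)}.$$

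It is non-negative and starts at $m\ln(n+1)$. Step (iv) multiplies the numerator of term $l$ by at most $1-q_l/4$, so the numerators lower $\Phi$ by at least $1/4$. Since $-\ln(1-q_l/2)\le q_l\ln2$, the denominators raise $\Phi$ by at most $(\ln2)/4$, by (6). Thus there are $O(m\log n)$ iterations. Lemma 2.3 and Theorem 2.6 now give the result. ∎

### 2.5 Lower bounds

A ranking with geometrically growing groups reveals almost nothing about which groups are expensive. This lets us embed small instances of universal covering, in the spirit of [11], into ranked graphs.

**Lemma 2.8.** Let $\Gamma$ be a graph on $[N]$ with $N\ge2$, and let $J$ be a random clique of $\Gamma$. Suppose that for every clique $C$ of $\Gamma$ there are pairwise disjoint events $\mathcal E_u$, $u\in C$, such that $\mathcal E_u$ implies $u\in J$ and $\Pr[\mathcal E_u]\ge\frac13\Pr[u\in J]$.

Form $G$ by replacing each node $u$ with a clique $C_u$ of $N^u$ twins, ranked in the order $C_1,\dots,C_N$. If $B\ge2N^N$, then for every random partition $P$ of $G$ into cliques there is an admissible probabilistic cost $f$ with

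$$\mathbb E f(P)\ge\tfrac1{12}\,\mathbb E|J|\cdot\mathsf{Opt}(G,f,B).$$

*Proof.* Give each node of $C_u$ the weight $N^{-u}$ if $u\in J$, and $N^{-u-1}$ otherwise. These weights $w_J$ are non-increasing for every $J$, so $f_J(S)=1-e^{-w_J(S)}$ is admissible.

The graph $G$ has at most $B$ nodes. Taking $\bigcup_{u\in J}C_u$ as one part and each other $C_u$ as a part shows that $\mathsf{Opt}(G,f_J,B)\le1+N\cdot N^{-1}=2$.

Fix a partition $P$ and a part $K$, and put $x_{K,u}=|K\cap C_u|/|C_u|$. The nodes $u$ with $x_{K,u}>0$ form a clique $C$ of $\Gamma$. On the corresponding event $\mathcal E_u$ we have $f_J(K)\ge1-e^{-x_{K,u}}\ge x_{K,u}/2$. Hence

$$\mathbb E_Jf_J(P)\ge\frac16\sum_{K\in P}\sum_ux_{K,u}\Pr[u\in J]=\frac16\,\mathbb E|J|.$$

Averaging over $P$ and fixing a worst $J$ proves the claim. ∎

**Theorem 2.9.** For every sufficiently large $B$ there is a ranked interval graph on which every partition has distortion $\Omega(\log\log B)$. There is also a ranked cograph on which every partition has distortion $\Omega(\sqrt{\log B/\log\log B})$. Both bounds hold in expectation for random partitions, already for probabilistic costs.

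*Proof.* Replacing nodes by cliques of twins preserves both graph classes. In each construction below we take $N$ as large as $2N^N\le B$ permits, which gives $N=\Theta(\log B/\log\log B)$.

*Interval graphs.* Let the nodes of $\Gamma$ be those of a complete binary tree, with two nodes adjacent if one is an ancestor of the other. Representing each node by the interval of leaves below it shows that $\Gamma$ is an interval graph. Let $J$ be a uniformly random root-to-leaf path, so $|J|=\log(N+1)$.

A clique $C$ lies on a single root-to-leaf path. Let $\mathcal E_u$ be the event that $u$ is the deepest node of $J\cap C$. The nodes of $C$ below $u$ all lie under one child of $u$, so $\Pr[\mathcal E_u]\ge\frac12\Pr[u\in J]$.

*Cographs.* Let $\Gamma$ be the complete multipartite graph with $t$ classes of $t$ nodes each, so $N=t^2$. Let $J$ contain one uniformly random node from each class, chosen independently. Then $|J|=\sqrt N$.

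For a clique $C$, let $\mathcal E_u$ be the event $J\cap C=\{u\}$. Its probability is at least $\frac1t(1-\frac1t)^{t-1}\ge\frac13\Pr[u\in J]$.

Lemma 2.8 gives both bounds. ∎

Theorems 2.4 and 2.9 determine the worst-case distortion on interval and chordal graphs up to a constant factor, and Corollary 2.5 extends this to circular arc graphs. For cographs, perfect graphs and general graphs, we leave open the remaining factor of order $\sqrt{\log\log B}$.
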